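\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\codim}{codim}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Limits of the symmetry method\\ in left-invariant sub-Riemannian problems}
\author{Claude}
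\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which geodesics of a left-invariant sub-Riemannian structure reach the Maxwell points produced by automorphisms and anti-automorphisms of the Lie group.
For a structure of rank $r\geqslant 2$ on any connected Lie group we prove that almost every normal geodesic from the identity avoids a given submanifold of codimension greater than $r$ at all positive times, and has no conjugate point of multiplicity greater than $r-1$.
We deduce that the Heisenberg, Engel and Cartan groups are the only non-commutative Carnot groups of rank two on which these Maxwell points give the cut time of almost every normal geodesic.
On a free Carnot group of step at least three, other than the Cartan group, almost every normal geodesic has no such Maxwell point at all.
\end{abstract}

\section*{Introduction}

Let $G$ be a connected Lie group of dimension $n$ with Lie algebra $\g$. Fix a Euclidean subspace $\Delta\subset\g$ that generates $\g$, with an orthonormal basis $X_1,\dots,X_r$, $r\geqslant2$. Write $X^L$, $X^R$ for the left- and right-invariant vector fields defined by $X\in\g$, and $\Delta^L$, $\Delta^R$ for the corresponding distributions. The left-invariant sub-Riemannian problem of \emph{rank} $r$ (see~\cite{abb}) reads
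$$
\int_0^{t_1}|u(t)|\,dt\to\min,\qquad \dot g=u(t)^L(g),\quad u(t)\in\Delta,\qquad g(0)=\id,\quad g(t_1)=g_1.
$$
Its normal extremals are the trajectories of the Hamiltonian $H(\lambda)=\frac12\sum_i\lambda(X_i^L)^2$ on $T^*G$. The Hamiltonian vector field $\vec H$ is complete and analytic. Let $\pi:T^*G\to G$ be the projection, $\R_+=(0,+\infty)$ and $C=\{p\in\g^*\ |\ H(p)=\frac12\}$.

\begin{definition}
\emph{The exponential map} is
$$
\Exp:C\times\R_+\to G,\qquad \Exp(p,t)=\pi(e^{t\vec H}p).
$$
By \emph{a geodesic} we mean a curve $\Exp(p,\cdot)$, and ``almost every'' refers to Lebesgue measure on $C$. \emph{The cut time} $\tcut(p)$ is the supremum of the times up to which the geodesic is minimizing. \emph{A conjugate point} of the geodesic is the image of a critical point $(p,t)$ of $\Exp$. Its \emph{multiplicity} is the corank of $\Exp$ at $(p,t)$.
\end{definition}

\begin{definition}
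\emph{A symmetry} is an automorphism or an anti-automorphism $S$ of $G$ such that $\sigma=d_{\id}S$ maps $\Delta$ isometrically onto itself. We denote the group of all symmetries by $K$, and the set of fixed points of $S$ by $G^S$.
\end{definition}

A symmetry takes an admissible arc $g:[0,t]\to G$ with $g(0)=\id$ and control $u$ to an arc $\tilde g$ of the same length from $\id$ to $S(g(t))$:
\begin{equation}\label{eq-arcs}
\begin{array}{lll}
\tilde g(\tau)=S(g(\tau)), & \tilde u(\tau)=\sigma u(\tau) & \text{(automorphism)},\\
\tilde g(\tau)=S(g(t-\tau)^{-1}g(t)), & \tilde u(\tau)=\sigma u(t-\tau) & \text{(anti-automorphism)}.
\end{array}
\end{equation}
These transformations are composed of isometries and time reversal, so they take geodesic arcs to geodesic arcs. They are the sub-Riemannian instances of the symmetries of the exponential map that A.\,V.~Podobryaev~\cite{podobryaev} constructed for general left-invariant problems under an assumption on the coadjoint action.

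\begin{definition}
\emph{The first Maxwell time} $\tmax(p)\leqslant+\infty$ is the infimum of those $t>0$ for which some $S\in K$ fixes $\Exp(p,t)$ and takes the arc $\Exp(p,\cdot)|_{[0,t]}$ to a different arc.
\end{definition}

If a geodesic has no abnormal arcs, then $\tcut(p)\leqslant\tmax(p)$. The symmetry method, as formulated in~\cite{podobryaev}, consists in computing $\tmax$ and proving that it equals $\tcut$. On Carnot groups the following cases have been solved in this way, among others.
\begin{enumerate}
\item The Heisenberg group (see~\cite{abb}).
\item The Engel group (A.\,A.~Ardentov, Yu.\,L.~Sachkov~\cite{engel}).
\item The Cartan group (Yu.\,L.~Sachkov~\cite{dido,cartan-conj}, A.\,A.~Ardentov and E.~Hakavuori~\cite{cartan}).
\item The free group of step two and rank three (O.~Myasnichenko~\cite{myasnichenko}; for higher rank see L.~Rizzi and U.~Serres~\cite{rizzi-serres}).
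\end{enumerate}
It is noted in~\cite{cartan} that symmetries account for the first Maxwell time in all the left-invariant sub-Riemannian problems fully studied by then. The method fails in Euler's elastic problem~\cite{ardentov}, which is not sub-Riemannian. For free Carnot groups of step at least four the geodesic flow is not Liouville integrable~\cite{lokutsievskiy-sachkov}. This obstructs explicit computations, but it does not tell whether geodesics meet the fixed points of symmetries.

The method rests on a fact observed in examples in~\cite[Remark~2]{podobryaev}: an open set of geodesics reaches a Maxwell stratum. We ask how far this extends. Counting dimensions is not enough, because geodesics can focus. For instance, almost all geodesics of the standard Heisenberg group of dimension $2k+1$ pass through its one-dimensional center. Focusing along the conjugate locus was studied by F.\,W.~Warner~\cite{warner} in the Riemannian case, and S.~Borza and W.~Klingenberg~\cite{bk1,bk2} carried part of his local theory over to sub-Riemannian manifolds. Our main tool is a bound on focusing in terms of the rank alone.

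The results are stated in Section~\ref{sec-results}. The bound on focusing is proved in Section~\ref{sec-focusing} and applied to Carnot groups in Section~\ref{sec-carnot}. In Section~\ref{sec-examples} we treat the exceptional groups of rank two by explicit constructions.

\section{\label{sec-results}The main results}

\begin{definition}
A set $\Sigma\subset G$ is \emph{avoided} if for almost every $p\in C$ we have $\Exp(p,t)\notin\Sigma$ for all $t>0$.
\end{definition}

Let $\mathcal H^k$ be the $k$-dimensional Hausdorff measure of some Riemannian metric.

\begin{theorem}\label{th-focusing}
For a left-invariant sub-Riemannian structure of rank $r\geqslant2$ on a connected Lie group of dimension $n$ the following holds.\\
{\rm (a)} Every set $\Sigma$ with $\mathcal H^{n-r}(\Sigma)=0$ is avoided. In particular, this applies to submanifolds of codimension greater than $r$.\\
{\rm (b)} Along almost every geodesic all conjugate points have multiplicity at most $r-1$.
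\end{theorem}

\begin{remark}
Both bounds are attained on groups of Heisenberg type (see~\cite{autenried}). Their center has codimension $r$, and almost every geodesic comes to a point of the center together with an $(r-1)$-dimensional sphere of geodesics.
\end{remark}

Now let $G$ be \emph{a Carnot group}: it is simply connected, $\g=\g_1\oplus\g_2\oplus\cdots$, $[\g_1,\g_j]=\g_{j+1}$ and $\Delta=\g_1$. \emph{The step} is the number of non-zero layers. In rank two the groups of step two and three are the Heisenberg, Engel and Cartan groups. The following structures of rank two play a special role.

\emph{The jet space} $\J^k$, $k\geqslant2$, has step $k+1$ and is given by the vector fields
\begin{equation}\label{eq-jets}
X_1^L=\partial_x,\qquad X_2^L=\sum_{j=0}^k x^j\partial_{y_j}.
\end{equation}
Its Lie algebra has a unique commutative ideal of codimension one, and the corresponding subgroup is $\{x=0\}$. Any inner product on $\Delta$ takes the form~\eqref{eq-jets} if $X_2$ is chosen in this ideal.

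\emph{The structure $G_6$} has step four and growth vector $(2,3,5,6)$. The vectors $X_1,X_2$ are orthonormal and the non-zero brackets are
$$
[X_1,X_2]=X_3,\quad [X_1,X_3]=X_4,\quad [X_2,X_3]=X_5,\quad [X_1,X_4]=[X_2,X_5]=X_6.
$$

\begin{theorem}\label{th-rank-two}
Let $G$ be a non-commutative Carnot group of rank two with any inner product on $\Delta$. Then $\tcut=\tmax$ almost everywhere if and only if $G$ is the Heisenberg, Engel or Cartan group. More precisely, let the step be at least four.\\
{\rm (a)} If the structure is neither $\J^k$ nor $G_6$, then $\tmax=+\infty$ almost everywhere, while $\tcut<+\infty$ on a non-empty open set.\\
{\rm (b)} For $\J^k$, $k\geqslant3$, there is $T>0$ such that for every $T'>0$ we have $\tcut\leqslant T$ and $\tmax\geqslant T'$ almost everywhere on some non-empty open set.\\
{\rm (c)} For $G_6$ we have $\tcut<\tmax$ almost everywhere on some non-empty open set.
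\end{theorem}

The ``if'' part is a restatement of the results of~\cite{engel,cartan}. The new part is (a)--(c).

\begin{theorem}\label{th-free}
Let $G$ be a free Carnot group of any rank $r\geqslant2$ and of step at least three, other than the Cartan group. Then $\tmax=+\infty$ almost everywhere, while $\tcut<+\infty$ on a non-empty open set.
\end{theorem}

\begin{remark}
The geodesics of $\J^k$ are found by quadratures (see~\cite{jets}). So the failure of the method is not a consequence of non-integrability.
\end{remark}

We use two known facts. Call $(p,t)$ \emph{a smooth pair} if it is a regular point of $\Exp$ and $\Exp(p,\cdot)|_{[0,t]}$ is the only minimizer between its ends.
\begin{itemize}
\item[(F1)] Smooth pairs form a non-empty open set~\cite[Theorem~1, Lemma~2]{agrachev}.
\item[(F2)] If a geodesic without abnormal arcs is minimizing on $[0,T]$, then $(p,t)$ is a smooth pair for $0<t<T$~\cite[Theorem~8.72]{abb}.
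\end{itemize}
Note also that, by continuity of the distance, the set of $p$ whose geodesics are not minimizing on a given segment $[0,T]$ is open.

\section{\label{sec-focusing}Proof of Theorem~\ref{th-focusing}}

As in~\cite{podobryaev}, we use the right-invariant Hamiltonian together with the left-invariant one. Define $J_L:T^*G\to\g^*$ by $J_L(\lambda)(X)=\lambda(X^R)$ and put $H_R=H\circ J_L$. The momentum map $J_L$ is constant along extremals. Hence $\lambda(p,t)=e^{t\vec H}p$ satisfies
\begin{equation}\label{eq-basic}
J_L(\lambda(p,t))=p,\qquad H(\lambda(p,t))=H_R(\lambda(p,t))=\tfrac12,\qquad \lambda^*\theta=dt
\end{equation}
on $C\times\R_+$. Here $\theta$ is the Liouville form, and the last equality is the Gauss lemma.

\begin{definition}
\emph{A sheet} is the graph of an analytic function $T:U\to\R_+$ on a non-empty open set $U\subset C$ such that $\gamma(p)=\Exp(p,T(p))$ is a submersion with connected fibers onto an analytic submanifold $F\subset G$. We call $F$ \emph{the image} of the sheet. The sheet is \emph{transverse} if for all $g\in F$
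\begin{equation}\label{eq-transverse}
T_gF+\Delta^L_g=T_gF+\Delta^R_g=T_gG.
\end{equation}
\end{definition}

Note that $\dim F<n$, and that the part of a sheet lying over an open subset of $F$ is again a sheet. Put $\ell(p)=\lambda(p,T(p))$. By~\eqref{eq-basic} we have $dT=\ell\circ d\gamma$. Thus $T=f\circ\gamma$ for an analytic function $f$ on $F$, and for $g=\gamma(p)$ the covector $\ell(p)$ lies in the affine space
$$
\A_g=\{\lambda\in T_g^*G\ |\ \lambda|_{T_gF}=d_gf\}.
$$
The map $\ell$ is an embedding, since $J_L\circ\ell$ is the identity. The fibers of $\gamma$ have dimension $n-1-\dim F=\dim\A_g-1$. Therefore
\begin{equation}\label{eq-Q}
Q_g=\ell(\gamma^{-1}(g))\ \text{ is a hypersurface in }\A_g\text{ on which }H=H_R=\tfrac12.
\end{equation}

\begin{proposition}\label{prop-transverse}
For every sheet, condition~\eqref{eq-transverse} holds on a dense subset of $F$.
\end{proposition}

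If transversality fails, we will find whole lines in $C$ whose geodesics have a common endpoint. The next lemma restricts such lines. Its test functions come from the standard proof that finite index implies the Goh condition~\cite{agrachev-sarychev}.

\begin{lemma}\label{lem-index}
Let $p\in C$, $T>0$, and let $w\in\g^*$ vanish on $\Delta$. If the corank of $\Exp$ at $(p+sw,T)$ is the same for all large $s$, then $w$ vanishes on $[\Delta,\Delta]$.
\end{lemma}

\begin{proof}
Put $p_s=p+sw$ and $g_s(t)=\Exp(p_s,t)$. For $v\in L^2([0,T],\Delta)$ let $\xi(t)=\int_0^t\Ad_{g_s(\tau)}v(\tau)\,d\tau$. Consider the quadratic form
$$
B_s(v,\mu)=\int_0^T\bigl(|v|^2-p_s([\xi,\dot\xi])\bigr)\,dt-2\mu(\xi(T))
$$
on $L^2([0,T],\Delta)\oplus\g^*$. Polarization and integration by parts show that its kernel is given by
\begin{equation}\label{eq-kernel}
\xi(T)=0,\qquad \langle v,X\rangle=\mu(\Ad_{g_s}X)+p_s([\xi,\Ad_{g_s}X])\quad\text{for all }X\in\Delta.
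\end{equation}
The control of the extremal with initial covector $q\in\g^*$ is determined by $\langle u,X\rangle=q(\Ad_gX)$. The second equation in~\eqref{eq-kernel} is the linearization of this one at $q=p_s$, with $\mu=\delta q$, $v=\delta u$, $\xi=\delta g\cdot g^{-1}$. It determines $v$ from $\mu$. So $\ker B_s$ is isomorphic to the kernel of the differential of $q\mapsto\pi(e^{T\vec H}q)$ at $p_s$. By homogeneity of $H$, its dimension is the corank of $\Exp$ at $(p_s,T)$.

The operator of $B_s$ is the identity plus a compact operator, and it is norm-continuous in $s$. Its nullity is constant for large $s$. Hence its negative index is finite and constant for large $s$.

Suppose that $w([X,Y])>0$ for some $X,Y\in\Delta$. Fix $\nu$ and consider the $\nu$-dimensional space of curves
$$
\zeta(\tau)=\sum_{j=1}^{\nu}a_j\bigl(X\sin2\pi j\tau+Y(1-\cos2\pi j\tau)\bigr),\qquad \tau\in[0,1].
$$
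We have $\int_0^1w([\zeta,\dot\zeta])\,d\tau=2\pi w([X,Y])\sum_j ja_j^2$. So there is $\rho>0$ such that the form
\begin{equation}\label{eq-limit}
\int_0^1\bigl(|\dot\zeta|^2-\rho\, w([\zeta,\dot\zeta])\bigr)\,d\tau
\end{equation}
is negative definite on this space. Put $\eps=\rho/s$. Let $v(t)=\eps^{-1/2}\dot\zeta(t/\eps)$ for $t\leqslant\eps$ and $v(t)=0$ for $t>\eps$. The curves $g_s$ have unit speed, so on $[0,\eps]$ the operators $\Ad_{g_s(t)}$ differ from the identity by $O(\eps)$ uniformly in $s$. On this segment
$$
\xi(t)=\eps^{1/2}\bigl(\zeta(t/\eps)+O(\eps)\bigr),\qquad \dot\xi(t)=\eps^{-1/2}\bigl(\dot\zeta(t/\eps)+O(\eps)\bigr),
$$
and $\dot\xi=0$ outside it. Since $\eps p_s\to\rho w$, the value $B_s(v,0)$ tends to~\eqref{eq-limit} as $s\to+\infty$. So the index of $B_s$ is at least $\nu$ for large $s$. As $\nu$ is arbitrary, we get a contradiction.
\end{proof}

The second lemma passes from the first brackets to all brackets. It uses the fact that left- and right-invariant vector fields commute.

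\begin{lemma}\label{lem-brackets}
Let $F\subset G$ be a submanifold. Assume that $TF+\Delta^L$ and $TF+\Delta^R$ are the same subbundle $E$ of $TG|_F$, and that $E$ contains $[\Delta,\Delta]^R$. Then $E=TG|_F$.
\end{lemma}

\begin{proof}
Let $\mathfrak a=\{Y\in\g\ |\ Y^R(g)\in E_g\text{ for all }g\in F\}$. Take $X\in\Delta$ and $Y\in\mathfrak a$. Near any point of $F$ there are smooth functions $a_i,b_i$ such that the fields
$$
\xi=Y^R-\sum_i a_iX_i^R,\qquad \eta=X^R-\sum_i b_iX_i^L
$$
are tangent to $F$. Then so is
$$
[\eta,\xi]=-[X,Y]^R+\sum_i a_i[X,X_i]^R-\sum_i(\eta a_i)X_i^R+\sum_i(\xi b_i)X_i^L.
$$
The three sums lie in $E$. Hence $[X,Y]\in\mathfrak a$. Since $\mathfrak a$ contains the generating subspace $\Delta$, we get $\mathfrak a=\g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-transverse}]
We may replace $F$ by any open subset, so it suffices to find one point where~\eqref{eq-transverse} holds. Shrink $F$ so that the annihilators
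$$
W^L_g=(T_gF+\Delta_g^L)^\perp,\qquad W^R_g=(T_gF+\Delta_g^R)^\perp
$$
have constant dimensions. Both distributions are bracket generating and $\dim F<n$. So neither $\Delta^L_g$ nor $\Delta^R_g$ is contained in $T_gF$ for any $g\in F$.

Let $w\in W_g^L$. Translations by multiples of $w$ preserve $\A_g$ and $H$. Suppose that $w$ is not tangent to $Q_g$ at some point. By~\eqref{eq-Q}, $H$ is then constant on an open subset of $\A_g$, hence on $\A_g$. So $H$ vanishes on $(T_gF)^\perp$, that is, $\Delta_g^L\subset T_gF$, which is impossible. Thus $w$ is everywhere tangent to $Q_g$, and
\begin{equation}\label{eq-segment}
\lambda+sw\in Q_g\quad\text{for }\lambda\in Q_g\text{ and small }s.
\end{equation}
Then $H_R(\lambda+sw)=\frac12$ for small $s$, whence $H_R(w)=0$ and $w\in W_g^R$. Exchanging $H$ and $H_R$, we obtain $W^L=W^R$. Denote this bundle by $W$.

Now let $w$ be a local analytic section of $W$ and put $\bar w(p)=J_L(w(\gamma(p)))$. This covector vanishes on $\Delta$, so $\Phi_s(p)=p+s\bar w(p)$ lies in $C$. By~\eqref{eq-segment}, for small $s$ we have $\ell(p)+sw(\gamma(p))=\ell(p')$ with $\gamma(p')=\gamma(p)$. Hence $T(p')=T(p)$, and applying $J_L$ gives $p'=\Phi_s(p)$. Therefore
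\begin{equation}\label{eq-line}
\lambda(\Phi_s(p),T(p))=\ell(p)+sw(\gamma(p)).
\end{equation}
Both sides are analytic in $s$, so~\eqref{eq-line} holds for all $s\in\R$.

Fix $p$ and put $g=\gamma(p)$. The tangent space of $C$ is constant along the line $s\mapsto\Phi_s(p)$. The determinant of $d_p\Phi_s$ on this space is a polynomial in $s$ equal to $1$ at $s=0$. So $d_p\Phi_s$ is invertible for large $s$. For such $s$ the image of $d_p(\Phi_s,T)$ and the vector $\partial_t$ span the tangent space of $C\times\R_+$. By~\eqref{eq-line} we have $\Exp\circ(\Phi_s,T)=\gamma$. Since $w$ annihilates $\Delta^L$, the image of $d\Exp$ at $(\Phi_s(p),T(p))$ equals
\begin{equation}\label{eq-image}
T_gF+\R\sum_i\ell(p)(X_i^L)\,X_i^L(g).
\end{equation}
It does not depend on $s$. By Lemma~\ref{lem-index}, $\bar w(p)$ vanishes on $[\Delta,\Delta]$. Thus $W$ annihilates $[\Delta,\Delta]^R$, and Lemma~\ref{lem-brackets} gives $W=0$.
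\end{proof}

\begin{lemma}\label{lem-cover}
There are a null set $C_0\subset C$ and countably many transverse sheets that cover all critical points $(p,t)$ of $\Exp$ with $p\notin C_0$.
\end{lemma}

\begin{proof}
The manifold $C\times\R_+$ is connected, and $\Exp$ has a regular point by~(F1). So the critical set is locally the zero set of a non-zero analytic function, and it is covered by countably many analytic hypersurfaces. From each of them remove the critical points of the projection to $C$. By Sard's theorem they project to a null set. The rest is a countable union of graphs of analytic functions on connected open sets.

On each graph the restriction of $\Exp$ has its maximal rank outside a closed null set. By the constant rank theorem the complement is a countable union of sheets. On each sheet the points where~\eqref{eq-transverse} fails form an analytic subset. It has empty interior by Proposition~\ref{prop-transverse}, so it is a closed null set, and we remove it too.
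\end{proof}

\begin{proposition}\label{prop-avoid}
Let $\mathcal H^{n-1}(\Sigma)=0$. If $\Sigma$ is not avoided, then there is a transverse sheet with image $F$ such that $\Sigma\cap F$ is not a null set of $F$.
\end{proposition}

\begin{proof}
The regular points of $\Exp$ in $\Exp^{-1}(\Sigma)$ form a set of zero $\mathcal H^{n-1}$-measure. Its projection to the $(n-1)$-dimensional manifold $C$ is null. The preimage of a null set under a submersion is null as well. So, if $\Sigma\cap F$ were null in $F$ for all the sheets of Lemma~\ref{lem-cover}, then $\Sigma$ would be avoided.
\end{proof}

For a transverse sheet $\dim F\geqslant n-r$, so Proposition~\ref{prop-avoid} gives Theorem~\ref{th-focusing}(a). At a point of a transverse sheet the image of $d\Exp$ is the space~\eqref{eq-image}. It contains $T_gF$ and a non-zero vector of $\Delta_g^L$, so by~\eqref{eq-transverse} its codimension is at most $r-1$. Together with Lemma~\ref{lem-cover} this gives Theorem~\ref{th-focusing}(b). $\Box$

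\section{\label{sec-carnot}Fixed points of symmetries on Carnot groups}

From now on $G$ is a non-commutative Carnot group. An automorphism in $K$ is determined by its restriction to $\Delta$. An anti-automorphism is an automorphism composed with the inversion. So $K$ is isomorphic to a closed subgroup of $\mathrm O(\Delta)\times\mathbb Z_2$. In exponential coordinates it acts linearly and preserves the layers. For $S\in K$ put
$$
c(S)=\codim G^S,\qquad d(S)=\dim[S],\qquad \Sigma_S=\bigcup_{S'\in[S]}G^{S'},
$$
where $[S]$ is the conjugacy class of $S$ in $K$. The set $\Sigma_S$ is the image of the analytic manifold $P_S=\{(S',g)\ |\ S'\in[S],\ g\in G^{S'}\}$ of dimension $n-c(S)+d(S)$.

A non-trivial compact Lie group contains an element of prime order, and $K$ has at most countably many conjugacy classes of such elements. Call $S$ \emph{essential} if it has prime order and $\Sigma_S$ is not avoided. We obtain the following statement.

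\begin{itemize}
\item[$(*)$] For almost every $p$, each point $\Exp(p,t)$, $t>0$, that is fixed by a non-trivial symmetry is fixed by an essential one.
\end{itemize}

An anti-automorphism $S$ of prime order has order two. In this case $\phi=-\sigma$ is an automorphism of $\g$ with $\phi^2=1$, and $c(S)=\dim\kk$, where $\kk=\ker(\phi-1)$.

\begin{lemma}\label{lem-essential}
If $S$ is essential, then $c(S)-d(S)\leqslant r$. If in addition $r=2$ and $S$ is an anti-automorphism, then $c(S)-d(S)\leqslant1$.
\end{lemma}

\begin{proof}
The first claim follows from Theorem~\ref{th-focusing}(a). For the second one suppose that $\dim P_S=n-2$. Proposition~\ref{prop-avoid} gives a transverse sheet such that $\Sigma_S\cap F$ is not null in $F$. Then $\dim F=n-2$, and the preimage of $F$ in $P_S$ is not null. This preimage is locally given by analytic equations, so it has an interior point. After replacing $S$ by a conjugate, we may assume that $F$ contains a non-empty open subset $O$ of $G^S$.

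By~\eqref{eq-transverse}, the restrictions of covectors to $\Delta_g^L$ and to $\Delta_g^R$ are two affine isomorphisms of $\A_g$ onto the plane $\Delta^*$. By~\eqref{eq-Q}, the ellipses $\{H=\frac12\}$ and $\{H_R=\frac12\}$ in $\A_g$ share an arc, so they coincide. Their common center is a covector in $\A_g$ that annihilates $\Delta_g^L+\Delta_g^R$. Hence
\begin{equation}\label{eq-df}
df=0\quad\text{on}\quad TF\cap(\Delta^L+\Delta^R).
\end{equation}

The group $G$ acts on $G^S$ on the right by $g\cdot a=S(a)ga$. The action is transitive, because $\id\cdot\exp Y=\exp2Y$ if $\sigma Y=Y$. Its velocity fields are $Y^L+(\sigma Y)^R$, $Y\in\g$. Those with $Y\in\Delta$ generate all the others, and they annihilate $f|_O$ by~\eqref{eq-df}. So $df=0$ on $TO$.

Let $D$ be the vector field that generates the dilations of $G$. It is tangent to $G^S$, vanishes at $\id$, and satisfies $[X_i^L,D]=X_i^L$. Along an extremal $\frac{d}{dt}\lambda(D)=2H=1$, so $\lambda(p,t)(D)=t$. For $\gamma(p)\in O$ we get
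$$
T(p)=\ell(p)(D)=df(D)=0,
$$
which contradicts $T>0$.
\end{proof}

\begin{proposition}\label{prop-list}
Let $G$ have rank two and step at least four, and let $S$ be essential. Then $S$ is an anti-automorphism and $\sigma|_\Delta$ is a reflection in a line. Moreover, either $G=\J^k$ and $G^S=\{x=0\}$, or the structure is $G_6$.
\end{proposition}

\begin{proof}
Write $c=c(S)$, $d=d(S)$. We have $d=1$ if $\sigma|_\Delta$ is a reflection and all rotations of $\Delta$ extend to automorphisms. Otherwise $d=0$. For an orthonormal basis $X_1,X_2$ put
$$
X_3=[X_1,X_2],\quad X_4=[X_1,X_3],\quad X_5=[X_2,X_3],\quad b(X,Y)=[X,[Y,X_3]].
$$
The map $b:\Delta\times\Delta\to\g_4$ is symmetric by the Jacobi identity, and its values span $\g_4\ne0$. Rotations fix $X_3$. If $d=1$, they commute with $b$, and both $X_4$ and $X_5$ are non-zero.

\emph{Automorphisms.} By Lemma~\ref{lem-essential}, $c\leqslant2+d$. If $\sigma|_\Delta$ is a non-trivial rotation, then $d=0$. The map $X\mapsto[X,X_3]$ of $\g_1$ onto $\g_3$ commutes with $\sigma$, so $\sigma$ fixes no non-zero vector of $\g_1\oplus\g_3$. Thus $c\geqslant3$, a contradiction.

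If $\sigma|_\Delta$ is a reflection, choose the basis so that $\sigma X_1=X_1$, $\sigma X_2=-X_2$. Then $\sigma$ changes the signs of $X_2$, $X_3$, $X_4$, $b(X_1,X_1)$ and $b(X_2,X_2)$. If $d=0$, then $c\leqslant2$ forces $X_4=0$ and $b(X_2,X_2)=0$, so $b=0$. If $d=1$, then $c\leqslant3$ forces $b(X_1,X_1)=0$, and rotations give $b=0$ again. Both cases are impossible.

\emph{Anti-automorphisms.} By Lemma~\ref{lem-essential}, $\dim\kk\leqslant1+d$. If $\phi|_\Delta=\pm1$, then $d=0$ and $\kk\supset\g_2\oplus\g_4$, a contradiction. So we may assume that $\phi X_1=X_1$, $\phi X_2=-X_2$.

Let $\kk=\R X_1$. Then $\mathfrak p=\ker(\phi+1)$ satisfies $[\kk,\mathfrak p]\subset\mathfrak p$ and $[\mathfrak p,\mathfrak p]\subset\kk\cap[\g,\g]=0$. It is a commutative ideal of codimension one, spanned by the vectors $(\ad X_1)^jX_2$. So $G=\J^k$ and $G^S=\exp\mathfrak p=\{x=0\}$.

In the remaining case $d=1$ and $\kk=\sspan(X_1,X_5)$. Then $b(X_1,X_2)\in\kk\cap\g_4=0$. Applying rotations, we see that $b$ vanishes on all orthogonal pairs. Hence $b(X,Y)=\langle X,Y\rangle X_6$, where $X_6\ne0$ is fixed by rotations and $\phi X_6=-X_6$. Next, $[X_2,X_6]\in\kk\cap\g_5=0$, and a rotation gives $[X_1,X_6]=0$. So $\g_5=0$ and the structure is $G_6$.
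\end{proof}

\begin{proposition}\label{prop-free}
A free Carnot group of rank $r\geqslant3$ and step at least three has no essential symmetries.
\end{proposition}

\begin{proof}
For a splitting $\Delta=\Delta_+\oplus\Delta_-$ with dimensions $a$ and $b$, the components of $\g_3$ of bidegrees $(3,0)$, $(2,1)$, $(1,2)$ have dimensions $(a^3-a)/3$, $a^2b$, $ab^2$.

Let $S\ne\id$ be an automorphism. Let $\Delta_+$ be the fixed subspace of $\sigma|_\Delta$ and $\Delta_-\neq0$ its orthogonal complement. Since $\g_2\simeq\mathfrak{so}(\Delta)$, the codimension of the fixed subspace in $\g_2$ equals $d(S)$. There are no non-zero fixed vectors of bidegree $(2,1)$. If $a\geqslant1$, then $ab\geqslant2$ and $c(S)-d(S)\geqslant b+a^2b>r$. If $a=0$, the equivariant embedding $X\mapsto\sum_i[X_i,[X_i,X]]$ of $\g_1$ into $\g_3$ gives $c(S)-d(S)\geqslant2r$. By Lemma~\ref{lem-essential}, $S$ is not essential.

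Let $S$ be an anti-automorphism of order two, and let $\Delta_\pm$ be the $\pm1$-eigenspaces of $\phi|_\Delta$. Then $d(S)=ab$. Counting the dimension of $\kk$ in the first three layers, we get
$$
c(S)-d(S)-r\geqslant\binom a2+\binom b2+\frac{a^3-a}{3}+ab(b-1)-b.
$$
If $b\leqslant1$, then $a\geqslant2$ and the right-hand side is positive. It is also positive if $b\geqslant2$, $a\geqslant1$, and if $a=0$, $b\geqslant4$.

There remains the case $a=0$, $b=r=3$. Here $\Sigma_S$ lies in the submanifold $\Sigma=\{\xi_2=0\}$ of codimension three, where $\xi_j$ is the $\g_j$-component of $\log g$. Suppose that $\Sigma$ is not avoided. By Proposition~\ref{prop-avoid} and analyticity, it contains an open subset of the image of a transverse sheet. So $\Sigma$ is transverse to $\Delta^L$ at some point. But $d\xi_2(X^L)=\frac12[\xi_1,X]$ for $X\in\Delta$, and this map has rank at most two. This is a contradiction.
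\end{proof}

\begin{proof}[Proof of Theorems~\ref{th-rank-two}(a) and~\ref{th-free}]
A free group of rank two and step at least four has $\dim\g_4=3$, so it is neither $\J^k$ nor $G_6$. By Propositions~\ref{prop-list} and~\ref{prop-free}, none of the groups in question has an essential symmetry. By $(*)$, $\tmax=+\infty$ almost everywhere.

Each of these groups has the Heisenberg group as a quotient. Pulling back a covector from it, we get a geodesic $g(t)$ with the control $X_1\cos t+X_2\sin t$. Then $g(2\pi j)=\exp(jZ)$ for some $Z\in[\g,\g]$. By homogeneity under dilations, this point is at distance $O(\sqrt j)$ from $\id$. So for large $j$ this geodesic and all nearby ones are not minimizing on $[0,2\pi j]$.
\end{proof}

\section{\label{sec-examples}The remaining groups of rank two}

\subsection*{Groups of step two and three}

On the Heisenberg group the cut point of almost every geodesic lies in the center. Rotations fix this point and move the geodesic, so $\tcut=\tmax$ almost everywhere.

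For the Engel and Cartan groups we use the following results of~\cite{engel} and~\cite[Theorems~1.3, 1.4, Corollary~4.4]{cartan}. Almost every geodesic has no abnormal arcs and has a finite cut time. This time does not change when the initial point is shifted along the geodesic. The cut point is fixed by an anti-automorphism in $K$: in the coordinates of those papers it satisfies $xz=0$ or $zV=0$, respectively.

If this anti-automorphism also fixes the arc, then by~\eqref{eq-arcs} the squared curvature of the projection of the geodesic to the plane $\g_1$ has a critical point at $\tcut/2$. For almost every geodesic this function is analytic and non-constant, so this happens for at most countably many shifts of the initial point. By Fubini's theorem, $\tcut=\tmax$ almost everywhere. This is the ``if'' part of Theorem~\ref{th-rank-two}.

\subsection*{Jet spaces}

We use a geodesic of turn-back type. A.~Bravo-Doddoli and R.~Montgomery~\cite[Theorem~A]{jets} showed that these geodesics are not globally minimizing. We include the short check for the one we need.

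\begin{proof}[Proof of Theorem~\ref{th-rank-two}(b)]
In coordinates~\eqref{eq-jets} we have $H=\frac12(p_x^2+P(x)^2)$. Here $P$ is an arbitrary polynomial of degree at most $k$, whose coefficients are constant along an extremal. The geodesics are given by
$$
\ddot x=-P(x)P'(x),\qquad \dot x^2+P(x)^2=1,\qquad \dot y_j=x^jP(x).
$$
Take $P_0(x)=(3x-x^3)/2$, so that $1-P_0^2=(1-x^2)^2(4-x^2)/4$. The solution $\chi$ of $\dot\chi=\sqrt{1-P_0(\chi)^2}$ with $\chi(0)=0$ is odd, and $\dot\chi>0$, $|\chi|<1$ on $\R$. For $a>0$ consider the geodesic with
$$
P(x)=P_0(x-\chi(a)),\qquad x(t)=\chi(t-a)+\chi(a).
$$
At $t=2a$ we have $|x|\leqslant2$, $y_0=0$ and $y_j=O(a)$. The coordinate $y_j$ has weight $j+1$ under dilations, so this point is at distance $O(\sqrt a)$ from $\id$. Fix $a$ so large that the geodesic is not minimizing on $[0,T]$, where $T=2a$.

Let $T'>0$. All sufficiently close geodesics are not minimizing on $[0,T]$ and have $\dot x>0$ on $[0,T']$. So they do not meet $\{x=0\}$ for $0<t\leqslant T'$. By $(*)$ and Proposition~\ref{prop-list}, almost all of them have $\tmax\geqslant T'$.
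\end{proof}

\subsection*{The structure $G_6$}

For each of the four polynomials $B=1,\,x,\,y,\,x^2+y^2$ choose a polynomial one-form $\alpha_B$ with $d\alpha_B=B\,dx\wedge dy$. Lift plane curves to $\R^6$ by the equations $dz_B=\alpha_B$. The lifts $X_1,X_2$ of $\partial_x,\partial_y$ satisfy $[X_1,X_2]=\sum_B B\,\partial_{z_B}$, and further brackets differentiate the coefficients $B$. So we get a model of $G_6$.

The span of these polynomials is invariant under translations. Thus we may translate a plane curve $\beta$ so that it goes from $-z/2$ to $z/2$, and use the following coordinates for the endpoint of its lift:
$$
z\in\R^2,\qquad A=\iint1,\qquad m=\iint(x,y),\qquad I=\iint(x^2+y^2).
$$
The integrals are weighted by the winding number of $\beta$ closed up by its chord.

By~\eqref{eq-arcs}, an anti-automorphism takes $\beta(\tau)$ to $-\sigma\beta(t-\tau)$. With $\delta=\det\sigma|_\Delta$, it acts by
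\begin{equation}\label{eq-action}
(z,A,m,I)\mapsto(\sigma z,\,-\delta A,\,\delta\sigma m,\,-\delta I).
\end{equation}
Put $V=\langle z,m\rangle$. If $\sigma|_\Delta$ is a reflection, then $V=0$ on $G^S$. So, by Proposition~\ref{prop-list}, $V$ vanishes at the fixed points of all essential symmetries.

The function $V$ also vanishes at the endpoints of abnormal curves. Indeed, an abnormal covector annihilates $[X_1,X_2]$ along a curve of unit speed. Hence a non-zero linear combination of the four polynomials vanishes on $\beta$, and $\beta$ lies on a circle or a line. If $z\neq0$, its winding number is symmetric about the perpendicular bisector of the chord, so $m\perp z$.

\begin{lemma}\label{lem-point}
There is a point of $G_6$ with $V\ne0$ that is joined to $\id$ by at least two minimizers.
\end{lemma}

\begin{proof}
Let $S_0\in K$ be the anti-automorphism with $\sigma|_\Delta=1$. By~\eqref{eq-action} it fixes the points with $A=I=0$. It fixes an arc only if the arc is centrally symmetric: $\beta(\tau)=-\beta(t-\tau)$. So it suffices to find a point with $A=I=0$, $V\ne0$ and with no centrally symmetric minimizer.

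For a curve $\beta$ with both ends on the $x$-axis define
\begin{gather*}
A=-\int_\beta y\,dx,\qquad m_1=-\int_\beta xy\,dx,\qquad m_2=-\frac12\int_\beta y^2dx,\\
I=-\int_\beta\Bigl(x^2y+\frac{y^3}{3}\Bigr)dx,\qquad e=\mathrm{length}(\beta)-\int_\beta dx.
\end{gather*}
If the ends are opposite, the first four numbers are the coordinates above, by Green's formula. All five are additive under concatenation.

Let $\kappa$ be the infimum of $e/m_2^{1/3}$ over such curves with $m_2>0$. We claim that $\kappa\geqslant1$. Put $h=\max|y|$. The Cauchy--Schwarz inequality gives
$$
|\dot\beta|\geqslant\Bigl(1-\frac{y^2}{h^2}\Bigr)\dot x+\frac{|y|}{h}\,|\dot y|.
$$
Integrating, we get $e\geqslant2m_2/h^2+h\geqslant m_2^{1/3}$, as claimed.

A centrally symmetric curve passes through the origin, and its two halves have equal values of $m_2$. So, if its ends are on the $x$-axis and $m_2>0$, then
\begin{equation}\label{eq-symmetric}
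e\geqslant2\kappa(m_2/2)^{1/3}>\tfrac32\kappa\,m_2^{1/3}.
\end{equation}

Choose $\beta_0$ with $m_2>0$ and $e<\frac32\kappa\,m_2^{1/3}$. For large $L$ extend it by two segments of the $x$-axis to a curve from $(-L,0)$ to $(L,0)$. This changes none of the five numbers. Fix smooth functions $\psi_0,\psi_1,\psi_2$ supported in $(\frac12,1)$ with $\int\tau^i\psi_j(\tau)\,d\tau=\delta_{ij}$ for $i,j=0,1,2$. Replace the segment $[L/2,L]$ of the axis by the graph
$$
y=L^{-1}\psi(x/L),\qquad \psi=A(\beta_0)\psi_0+\psi_1+a\psi_2,\qquad |a|\leqslant1.
$$
The new curve $\beta$ satisfies, uniformly in $a$,
\begin{gather*}
A(\beta)=0,\qquad m_1(\beta)=m_1(\beta_0)-L,\qquad I(\beta)=I(\beta_0)-aL^2+O(L^{-2}),\\
m_2(\beta)=m_2(\beta_0)+O(L^{-1}),\qquad e(\beta)=e(\beta_0)+O(L^{-3}).
\end{gather*}
For large $L$ the intermediate value theorem gives $a$ with $I(\beta)=0$. Moreover, $V=2Lm_1\ne0$, $m_2>0$ and $e<\frac32\kappa\,m_2^{1/3}$ for $\beta$. A minimizer with the same endpoint in $G_6$ has the same $m_2$ and no larger $e$. By~\eqref{eq-symmetric} it is not centrally symmetric.
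\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-rank-two}(c)]
Take a minimizer to the point of Lemma~\ref{lem-point}. Since $V\ne0$ there, it is not abnormal, so it has the form $\Exp(p_0,\cdot)|_{[0,T]}$. Choose $\eps\in(0,T/2)$ and a neighborhood $U$ of $p_0$ such that
\begin{equation}\label{eq-V}
V(\Exp(p,t))\ne0\quad\text{for }p\in U,\ |t-T|\leqslant2\eps.
\end{equation}
These geodesics have no abnormal arcs. Otherwise, by analyticity, the whole plane projection would lie on a circle or a line, and $V$ would vanish.

The minimizer to $\Exp(p_0,T)$ is not unique. So, by~(F2), the geodesic of $p_0$ is not minimizing on $[0,T+\eps]$. Also by~(F2), the pair $(p_0,T-\eps)$ is smooth. Using~(F1), shrink $U$ so that both properties hold for all $p\in U$.

For $p\in U$ and $t<T-\eps$ the arc on $[0,t]$ is then the only minimizer between its ends, so $\tmax(p)\geqslant T-\eps$. By $(*)$ and~\eqref{eq-V}, for almost every $p\in U$ no point $\Exp(p,t)$ with $|t-T|\leqslant2\eps$ is fixed by a non-trivial symmetry. For these $p$ we obtain
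$$
\tcut(p)\leqslant T+\eps<T+2\eps\leqslant\tmax(p).
$$
This completes the proof of Theorem~\ref{th-rank-two}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abb}
A.~Agrachev, D.~Barilari, U.~Boscain. A comprehensive introduction to sub-Riemannian geometry. Cambridge University Press. 2020.

\bibitem{podobryaev}
A.\,V.~Podobryaev. \emph{Symmetries in left-invariant optimal control problems} // arXiv:1807.09145.

\bibitem{engel}
A.\,A.~Ardentov, Yu.\,L.~Sachkov. \emph{Cut time in sub-Riemannian problem on Engel group} // ESAIM: COCV. 21, 4. 2015. pp.~958--988.

\bibitem{dido}
Yu.\,L.~Sachkov. \emph{Complete description of the Maxwell strata in the generalized Dido problem} // Sbornik: Mathematics. 197, 6. 2006. pp.~901--950.

\bibitem{cartan-conj}
Yu.\,L.~Sachkov. \emph{Conjugate time in sub-Riemannian problem on Cartan group} // arXiv:2005.13937.

\bibitem{cartan}
A.~Ardentov, E.~Hakavuori. \emph{Cut time in the sub-Riemannian problem on the Cartan group} // ESAIM: COCV. 28. 2022. Paper~12. arXiv:2107.06730.

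\bibitem{myasnichenko}
O.~Myasnichenko. \emph{Nilpotent $(3,6)$ sub-Riemannian problem} // Journal of Dynamical and Control Systems. 8, 4. 2002. pp.~573--597.

\bibitem{rizzi-serres}
L.~Rizzi, U.~Serres. \emph{On the cut locus of free, step two Carnot groups} // Proc. Amer. Math. Soc. 145, 12. 2017. pp.~5341--5357.

\bibitem{ardentov}
A.\,A.~Ardentov. \emph{Multiple solutions in Euler's elastic problem} // Automation and Remote Control. 79, 7. 2018. pp.~1191--1206.

\bibitem{lokutsievskiy-sachkov}
L.\,V.~Lokutsievskiy, Yu.\,L.~Sachkov. \emph{Liouville integrability of sub-Riemannian problems on Carnot groups of step 4 or greater} // Sbornik: Mathematics. 209, 5. 2018. pp.~672--713.

\bibitem{warner}
F.\,W.~Warner. \emph{The conjugate locus of a Riemannian manifold} // Amer. J. Math. 87. 1965. pp.~575--604.

\bibitem{bk1}
S.~Borza, W.~Klingenberg. \emph{Regularity and continuity properties of the sub-Riemannian exponential map} // arXiv:2106.11350.

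\bibitem{bk2}
S.~Borza, W.~Klingenberg. \emph{Local non-injectivity of the exponential map at critical points in sub-Riemannian geometry} // arXiv:2206.05586.

\bibitem{autenried}
C.~Autenried, M.~Godoy~Molina. \emph{The sub-Riemannian cut locus of H-type groups} // Math. Nachr. 289, 1. 2016. pp.~4--12.

\bibitem{jets}
A.~Bravo-Doddoli, R.~Montgomery. \emph{Geodesics in jet space} // arXiv:2109.13835.

\bibitem{agrachev}
A.\,A.~Agrachev. \emph{Any sub-Riemannian metric has points of smoothness} // arXiv:0808.4059.

\bibitem{agrachev-sarychev}
A.\,A.~Agrachev, A.\,V.~Sarychev. \emph{Abnormal sub-Riemannian geodesics: Morse index and rigidity} // Ann. Inst. H.~Poincar\'e Anal. Non Lin\'eaire. 13, 6. 1996. pp.~635--690.

\end{thebibliography}

\end{document}
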